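\documentclass{article}
\usepackage{times,fullpage,natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\def\E{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\Lhat{\hat{L}}
\def\one{\mathbf{1}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bff{\mathbf{f}}
\def\xb{\bar{x}}

\begin{document}
\title{Sharp Risk Bounds For Sparse Linear Regression With Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the uniform generalization error of the regressors of Ganti and Willett. These regressors fit $m$ randomly observed coordinates of a vector in $\R^D$ to a learned $d$-dimensional subspace and apply a linear function to the fit. The bound stated by Ganti and Willett has effective dimension $D$. We prove a bound with effective dimension $Dd/m$, which holds simultaneously for all subspaces whose coherence is below $m/d$ by a polylogarithmic factor. It is therefore enough for the total number of observed entries to exceed the number of parameters, up to logarithms. The features and labels need only be bounded. A lower bound shows that $Dd/m$ is optimal. The coherence condition is also optimal: at coherence $m/d$ the effective dimension rises to $Dd$, so the earlier bound is false for unrestricted subspaces.
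\end{abstract}

\section{Introduction}
Sensor arrays, surveys and recommender systems produce feature vectors of which only a few entries are recorded, both in training and at prediction time. When the features lie near a low-dimensional subspace, one can estimate the position of a point in that subspace from its recorded entries, and predict the label from this estimate. \citet{GW} proposed an algorithm, SLRM, that learns the subspace and the regression coefficients together. The subspace then depends on the whole training set, including its patterns of missing entries, so a guarantee on the test error has to hold uniformly over subspaces. Their main theorem is a statement of this kind.

The subject of this paper is the best possible form of that theorem. A subspace has about $Dd$ parameters, and an example has one label and $m$ observed features. One might expect $Dd$ examples to be needed, since the loss compares only one number per example. {\em We show that for incoherent subspaces about $Dd/m$ examples suffice, and that neither this rate nor the coherence condition can be improved by more than logarithmic factors.}

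\subsection{Contributions.}
We say informally that a bound has effective dimension $k$ if its complexity term is $F^2k/n$, where $F$ bounds the predictions and $n$ is the sample size. In this summary we omit logarithms and fix the threshold parameter $\gamma$ of the regressor.
\begin{enumerate}
\item We prove a risk bound with effective dimension $Dd/m$ for all subspaces of coherence up to about $m/d$ (Theorem~\ref{thm:main}). This is the regime for which \citet{GW} tune $\gamma$, and the bound improves on theirs by the factor $m/d$. It is two-sided, and gives a $1/n$ rate when the training error is small.
\item We show that $Dd/m$ is optimal, already for subspaces of coherence at most $5$ (Theorem~\ref{thm:lower}(a)).
\item We show that the effective dimension is at least $Dd$ once coherence $m/d$ is allowed (Theorem~\ref{thm:lower}(b)). This disproves Theorem 1 of \citet{GW} as stated. Theorem~\ref{thm:all} is the matching upper bound for the whole class.
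\end{enumerate}

\section{Problem Formulation: Subspace Regressors With Missing Data}
Let $1\le d\le m\le D$ and $D\ge2$. An example is a triple $(x,y,\Omega)$ with $x\in\R^D$, $\|x\|_\infty\le B_X$ and $|y|\le B_Y$. The \emph{pattern} $\Omega=(j_1,\ldots,j_m)$ is drawn uniformly with replacement from $[D]=\{1,\ldots,D\}$, independently of $(x,y)$. We write $x_\Omega$ and $U_\Omega$ for the rows $j_1,\ldots,j_m$ of a vector or a matrix. Given $\gamma\in[0,1)$, $w\in\R^d$ and $U\in\R^{D\times d}$, the regressor of \citet{GW} is
\begin{equation}\label{eq:f}
f_{w,U}(x_\Omega,\Omega)=w^\top(U_\Omega^\top U_\Omega)^{-1}U_\Omega^\top x_\Omega
\quad\text{if }\ U_\Omega^\top U_\Omega\succeq(1-\gamma)\tfrac mD I_d,
\end{equation}
and $0$ otherwise. We call the condition in \eqref{eq:f} the \emph{gate}, and say that it is open when it holds. The function class is
\[
\cF_\gamma=\{f_{w,U}:\ \|w\|_1\le R_1,\ U^\top U=I_d\}.
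\]
Since $f_{w,U}=f_{O^\top w,UO}$ for orthogonal $O$, the constraint $\|w\|_2\le R_1$ defines the same class. When the gate is open, the pseudo-inverse of $U_\Omega$ has norm at most $\sqrt{D/(m(1-\gamma))}$. Hence every $f\in\cF_\gamma$ satisfies
\[
|f|\le F:=R_1B_X\sqrt{D/(1-\gamma)}.
\]
Let $L(f)=\E(y-f(x_\Omega,\Omega))^2$, and let $\Lhat(f)$ be the average of the same loss over $n$ i.i.d.\ examples.

\textbf{Notation.} We put $p=m/D$ and $Q=Dd/m$. The diagonal matrix $S=S_\Omega$ counts the occurrences of each index in $\Omega$, and $\|h\|_\Omega^2=h^\top S_\Omega h$. Thus $\E S=pI$. An unmarked norm is the Euclidean or the operator norm. $\cN(V,\epsilon)$ is the number of $\ell_\infty$ balls of radius $\epsilon$ needed to cover $V$. The letters $c,C$ denote positive universal constants that may change from line to line. They do not depend on the universal constant $K$ of the theorems, which is chosen last and sufficiently large.

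\section{Related Work}
Theorem 1 of \citet{GW} asserts that, with probability $1-\delta$, every $f\in\cF_\gamma$ satisfies
\begin{equation}\label{eq:GW}
L(f)\le\Lhat(f)+K\Bigl[\sqrt{\Lhat(f)}\,(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})+\varepsilon_1\log^3n+\varepsilon_2\Bigr],
\end{equation}
where
\[
\varepsilon_1=\Bigl(\frac mn+\frac1{\sqrt n}\Bigr)^2\frac{F^2D}{1-\gamma},\qquad
\varepsilon_2=2\Bigl(B_Y+\frac{DR_1}{m(1-\gamma)}\Bigr)^2\frac{\log(1/\delta)}n .
\]
The form of this inequality comes from \citet{SST}. The complexity estimate behind it, Lemma 3 of \citet{GW}, writes $f$ as $\beta^\top x_\Omega$ and covers the vectors $\beta$. However, $\beta$ varies with $\Omega$, so $\cF_\gamma$ is not contained in a class of linear functions. We do not use that lemma.

\citet{HLM} compete with a closely related class under arbitrary patterns, by means of an efficient kernel method whose sample size bound is quasi-polynomial. \citet{ASSS} analyze principal component regression with missing covariates, and \citet{ABDS} analyze zero imputation in latent feature models. \citet{RB} obtain minimax rates for linear regression with missing covariates, and \citet{KWM} learn halfspaces from erased training examples. These works do not bound the uniform deviation over $\cF_\gamma$. In representation learning, \citet{Du} show that the samples of all source tasks can be pooled. This resembles our gain of a factor $m$, but concerns a particular estimator in a well-specified model.

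The general tool that does apply to $\cF_\gamma$ is the counting of sign patterns of polynomials \citep{GJ}, which \citet{BIW} used for learned linear algebra routines. It gives effective dimension $Dd$, and our Theorem~\ref{thm:all} is a routine application of it. Theorem~\ref{thm:main} goes below this parameter count by a factor $m$. Its proof borrows several ideas. Lemma~\ref{lem:psd} is a variant of the bounds of \citet{AK} on compressing inner products. Lemma~\ref{lem:bad} follows the method of \citet{RV}. We also use the convex distance inequality of \citet{T95}, Maurey's sampling argument \citep{Pis}, and the device of splitting the links of a chain into large and small coordinates, as in \citet{Men}. The main new ingredient is Lemma~\ref{lem:rigid}.

\section{Generalization Error Bounds}
\begin{defn}
The coherence of a matrix $U$ with orthonormal columns is $\mu(U)=\frac Dd\max_j\|U^\top e_j\|^2$. It depends only on the column space of $U$, and lies in $[1,D/d]$.
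\end{defn}

\begin{thm}\label{thm:main}
There is a universal constant $K$ with the following property. Let $\gamma,\delta\in(0,1)$ and $\ell=\log(8nD/\delta)$. With probability at least $1-\delta$, every $f=f_{w,U}\in\cF_\gamma$ with
\begin{equation}\label{eq:coh}
\mu(U)\le\frac{\gamma^2m}{Kd\,\ell^3}
\end{equation}
satisfies
\begin{equation}\label{eq:main}
\Bigl|\sqrt{L(f)}-\sqrt{\Lhat(f)}\Bigr|\le\sqrt\varepsilon,\qquad
\varepsilon=\frac Kn\Bigl[F^2\,\frac{Dd}{m}\,\frac{\ell^5}{\gamma^2}+B_Y^2\log\frac2\delta\Bigr].
\end{equation}
In particular, $L(f)\le\Lhat(f)+2\sqrt{\Lhat(f)\varepsilon}+\varepsilon$.
\end{thm}
Appendix~\ref{app:main} contains the full proof, which we outline here.

\begin{proof}[Proof Sketch]
We summarize a regressor by the averages, over $\Omega$, of a few matrices built from $(U_\Omega^\top U_\Omega)^{-1}$. At accuracy $\epsilon$, the set of summaries has metric entropy $O(Q\ell/\epsilon^2)$. The main step shows that two incoherent regressors with close summaries make close predictions on individual patterns, with sub-Gaussian tails. It rests on an exact identity that transfers their difference from one pattern to another. Combined with the convex distance inequality, the identity bounds the fluctuations of the difference by a small multiple of its own typical size. A separate argument shows that no incoherent subspace is badly conditioned on more than $O(Q\ell^3/\gamma^2)$ training patterns. Chaining over the summaries finishes the proof.
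\end{proof}

The complexity term in \eqref{eq:main} is at most $K(1-\gamma)d\ell^5/(\gamma^2m)$ times the term $\varepsilon_1$ in \eqref{eq:GW}. For instance, suppose that $\gamma$ is fixed and that a constant fraction of the features is observed. Then the effective dimension is $d$ rather than $D$, up to logarithms.

Condition \eqref{eq:coh} can be checked on the learned $U$ after training, whatever algorithm produced it. It can be rewritten as $\gamma\ge\sqrt{Kd\mu(U)\ell^3/m}$. Using a result of \citet{BRN}, \citet{GW} recommend $\gamma\ge\sqrt{8d\mu(U)\log(2d/\delta)/(3m)}$ so that the gate is rarely closed. Our condition is theirs with a larger constant and a larger logarithmic factor. Without it we have the following bound, proved in Appendix~\ref{app:all}.

\begin{thm}\label{thm:all}
Let $\gamma\in[0,1)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\cF_\gamma$ satisfies
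\[
\Bigl|\sqrt{L(f)}-\sqrt{\Lhat(f)}\Bigr|^2\le\frac Kn\Bigl[F^2Dd\log\Bigl(2+\frac nD\Bigr)+(F+B_Y)^2\log\frac2\delta\Bigr],
\]
where $K$ is a universal constant. Here $\Omega\in[D]^m$ may have any law and may depend on $(x,y)$.
\end{thm}

\section{Lower Bounds}
Let $\cF_{\gamma,\mu}$ consist of the $f_{w,U}\in\cF_\gamma$ with $\mu(U)\le\mu$.

\begin{thm}\label{thm:lower}
There are universal constants $c,K>0$ such that the following holds for $d\ge2$ and $B_Y=F$. In each case below there is a law of $(x,y)$, with $x$ supported on a subspace of dimension at most $d$, for which the stated inequality is true.
\begin{enumerate}
\item[(a)] If $\gamma=1/2$ and $m\ge Kd\log(8nD)$, then
\[
\E\sup_{f\in\cF_{\gamma,5}}\bigl(L(f)-\Lhat(f)\bigr)\ge\frac{cF^2}{\log(8nD)}\min\Bigl\{1,\sqrt{\frac{Dd}{mn}}\Bigr\}.
\]
\item[(b)] If $\gamma\in[1/2,1)$ and $m\ge Kd\log d$, then
\[
\E\sup_{f\in\cF_{\gamma,m/d}}\bigl(L(f)-\Lhat(f)\bigr)\ge cF^2\min\Bigl\{1,\sqrt{\frac{Dd}{n}}\Bigr\}.
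\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:lower}. In part (b), the gate selects one of $d-1$ threshold functions of the pattern, each of which has order $D$ free parameters.

When $B_Y=F$ we have $L-\Lhat\le4F|\sqrt L-\sqrt{\Lhat}|$. Taking $\delta=1/(2n)$, we see that part (a) matches Theorem~\ref{thm:main} up to logarithms. Part (b) matches Theorem~\ref{thm:all} up to a factor $C\sqrt{\log(2+n/D)}$, including the dependence on $1-\gamma$. It also shows that the right side of \eqref{eq:coh} cannot be raised to $m/d$.

\begin{cor}
There is no universal $K$ for which \eqref{eq:GW} holds on all of $\cF_\gamma$ with probability $1-\delta$.
\end{cor}
\begin{proof}
Take $\gamma=1/2$, $R_1=B_X=1$, $B_Y=F$, $m=D=\lceil d^{3/2}\rceil$, $n=Dd$ and $\delta=1/d$, and let $d\to\infty$. Then $\varepsilon_1+\varepsilon_2\le CF^2d^{-1/2}$ and $L,\Lhat\le4F^2$. So \eqref{eq:GW} would give $\E\sup(L-\Lhat)=o(F^2)$, contradicting Theorem~\ref{thm:lower}(b).
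\end{proof}

\section{Conclusions and Future Work}
Up to logarithms, the effective dimension of subspace regression with missing data is $Dd/m$ below coherence $m/d$, and $Dd$ from that coherence on. Our constants are large, and we have not optimized them or the powers of $\ell$. The lower bounds concern uniform deviations, so a particular algorithm may do better. The construction for Theorem~\ref{thm:lower}(b) uses the discontinuity of the gate. It would be interesting to know whether a Lipschitz gate gives the rate $Dd/m$ for all subspaces, and whether Theorem~\ref{thm:main} extends to patterns that depend on the features.

\appendix
\section{Towards Proof of Theorem~\ref{thm:main}}\label{app:main}
Besides symmetrization and contraction \citep{LT} and Fano's inequality, we use the following published results. Throughout, the $\sigma$'s are independent uniform signs.
\begin{enumerate}
\item[(T1)] \emph{Dudley's bound} \citep[Section 8.1]{Ver}. Let $(X_v)$ have sub-Gaussian increments for a metric with diameter $\Delta$ and entropy integral $\mathcal I$. Then $\sup|X_v-X_{v'}|$ has mean at most $C\mathcal I$, and is at most $C(\mathcal I+u\Delta)$ with probability $1-2e^{-u^2}$.
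\item[(T2)] \emph{Matrix Bernstein} \citep{Tro}. Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le b$ and $\|\sum\E X_iX_i^\top\|,\|\sum\E X_i^\top X_i\|\le v$. Then $\bbP(\|\sum X_i\|\ge s)\le(d_1+d_2)\exp(-s^2/(2v+2bs/3))$.
\item[(T3)] \emph{Talagrand's inequality for suprema} \citep{Mas}. Let $Z=\sup_g|\sum_ig_i(\xi_i)|$ with $\xi_i$ independent, $\E g_i(\xi_i)=0$, $|g_i|\le b$ and $\sum_i\E g_i(\xi_i)^2\le v$. Then $Z\le2\E Z+C(\sqrt{vu}+bu)$ with probability $1-e^{-u}$.
\item[(T4)] \emph{Convex distance} \citep{T95}. For $Y\subseteq\{0,1\}^m$ let $d_T(\xi,Y)=\sup_{\|\alpha\|\le1}\min_{\xi'\in Y}\sum_{k:\xi_k\ne\xi_k'}|\alpha_k|$. For uniform $\xi$, we have $\E\exp(d_T(\xi,Y)^2/4)\le1/\bbP(Y)$.
\item[(T5)] \emph{Dual Sudakov} \citep[Section 3.3]{LT}. Let $\phi_1,\ldots,\phi_M$ lie in a Euclidean unit ball, and let $\epsilon\le1$. The ball can be partitioned into at most $\exp(C\log(2M)/\epsilon^2)$ sets, on each of which every $\langle\cdot,\phi_i\rangle$ varies by at most $\epsilon$.
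\end{enumerate}

The first lemma reduces a risk bound to a property of the predictions on a double sample.

\begin{lemma}\label{lem:risk}
Let $\cF$ be a class of regressors bounded by $F$, and let $\Gamma>0$. Suppose that, with probability at least $1-\delta/4$ over $2n$ examples, there is a set $V\subseteq[-1,1]^{2n}$ with $\int_0^1\sqrt{\log\cN(V,\epsilon)}\,d\epsilon\le\Gamma$ such that, for each $f\in\cF$, the vector of values of $f/F$ is within Euclidean distance $\Gamma$ of $V$. Then, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}\Bigl|\sqrt{L(f)}-\sqrt{\Lhat(f)}\Bigr|\le\frac C{\sqrt n}\Bigl[F\Gamma+F\sqrt{\log\log(8n)}+(F+B_Y)\sqrt{\log(2/\delta)}\Bigr].
\]
\end{lemma}
\begin{proof}
Rescale so that $F=1$, and put $b=(1+B_Y)^2$. Let $\Lhat'$ be the empirical loss on a second sample. For fixed $f$ we have $\E(\sqrt{\Lhat'}-\sqrt L)^2\le\operatorname{Var}(\Lhat')/L\le b/n$. By Markov's inequality,
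\begin{equation}\label{eq:ghost}
\bbP\Bigl(\sup|\sqrt L-\sqrt{\Lhat}|>s+\sqrt{2b/n}\Bigr)\le2\,\bbP\Bigl(\sup|\sqrt{\Lhat'}-\sqrt{\Lhat}|>s\Bigr).
\end{equation}
Fix a double sample for which $V$ exists. We may take $V$ closed. Swap examples $i$ and $n+i$ according to $\sigma_i$, let $y$ be the vector of labels, and put
\[
X_v=\sum_{i\le n}\sigma_i\bigl[(y_i-v_i)^2-(y_{n+i}-v_{n+i})^2\bigr].
\]
After the swap, the norms of the two halves of $y-v$ differ by at most $\min\{\|y-v\|,\ |X_v|/\|y-v\|\}$.

Let $v^*$ minimize $\|y-v\|$ over $V$. By Hoeffding's inequality, $|X_{v^*}|\le C\|y-v^*\|\sqrt{b\log(2/\delta)}$ with probability $1-\delta/8$. On $V_r=\{v\in V:\|y-v\|\le r\}$ the increments of $X$ are sub-Gaussian for the metric $Cr\|v-v'\|_\infty$. Apply (T1) for $r=2^k\max\{1,\|y-v^*\|\}$, $k\ge0$. Since $V$ has Euclidean diameter at most $2\sqrt{2n}$, only $C\log(8n)$ values of $k$ are needed. With probability $1-\delta/8$, for all of them,
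\[
\sup_{v\in V_r}|X_v-X_{v^*}|\le Cr\Bigl[\Gamma+\sqrt{\log\log(8n)}+\sqrt{\log(2/\delta)}\Bigr].
\]
Every $v$ with $\|y-v\|>1$ lies in such a $V_r$ with $r\le2\|y-v\|$. So for all $v\in V$ the norms of the two halves differ by at most $C[\Gamma+\sqrt{\log\log(8n)}+\sqrt{b\log(2/\delta)}]$. Passing from $v$ to $f$ adds at most $2\Gamma$. Divide by $\sqrt n$ and use \eqref{eq:ghost}.
\end{proof}

\begin{lemma}\label{lem:psd}
Let $T\ge1$ and $0<\epsilon\le1$. The positive semidefinite $q\times q$ matrices of trace at most $T$ can be partitioned into at most $\exp(CT\log(2q)/\epsilon^2)$ classes so that any $M,M'$ in one class satisfy
\begin{equation}\label{eq:psd}
|z^\top(M-M')z|\le\epsilon\sqrt{\|z\|_1}\;z^\top(I+M)z\qquad\text{for all }z\in\mathbb Z^q\text{ with }\epsilon^2\|z\|_1\le1.
\end{equation}
\end{lemma}
\begin{proof}
Write $\Sigma=I+M$, and consider the metric
\[
\operatorname{dist}(\Sigma,\Sigma')=\sup_{z\in\mathbb Z^q\setminus\{0\}}\|z\|_1^{-1/2}\min\Bigl\{1,\Bigl|\log\frac{z^\top\Sigma z}{z^\top\Sigma'z}\Bigr|\Bigr\}.
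\]
Let $\hat\Sigma$ be the empirical second moment matrix of $k$ draws from $N(0,\Sigma)$. Each ratio $z^\top\hat\Sigma z/z^\top\Sigma z$ has the law of $\chi_k^2/k$, and $\bbP(|\log(\chi^2_k/k)|>s)\le2e^{-ks^2/6}$ for $s\le1$. At most $(2q+1)^t$ integer vectors have $\|z\|_1\le t$. So, for $k=\lceil C\log(2q)/\epsilon^2\rceil$,
\[
\bbP\bigl(\operatorname{dist}(\hat\Sigma,\Sigma)>\epsilon/8\bigr)\le\sum_{t\ge1}2(2q+1)^te^{-k\epsilon^2t/384}\le\tfrac12 .
\]
Suppose that $N$ of our matrices have pairwise distances above $\epsilon/4$. Then $k$ draws identify any one of them with probability at least $1/2$. The Kullback--Leibler divergence of $N(0,I+M)$ from $N(0,I)$ is $\frac12(\operatorname{tr}M-\log\det(I+M))\le T/2$. Fano's inequality gives $\frac12\log N\le kT/2+\log2$. A maximal separated family therefore yields a partition of the required size into sets of diameter at most $\epsilon/2$. Inequality \eqref{eq:psd} follows from $e^s-1\le2s$ for $0\le s\le1/2$.
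\end{proof}

\textbf{Normalization.} For the rest of this appendix put
\[
\kappa=\frac{\gamma^2}{K\ell^3},\qquad\eta_0=10^{-4},\qquad\eta=\eta_0\gamma,\qquad\xb=\frac{\eta_0x}{B_X\sqrt m}.
\]
Note that $e^\ell\ge16$, $\|\xb\|_\Omega\le\eta_0$ and $\|\xb\|\le p^{-1/2}$. Replace $w$ by $w/R_1$, and let $A=p^{-1/2}U$ have rows $a_j$. A \emph{parameter} is a pair $\theta=(w,A)$ with
\[
\|w\|\le1,\qquad pA^\top A=I_d,\qquad\max_j\|a_j\|^2\le\kappa .
\]
The last condition is \eqref{eq:coh}. We have $\|A\|_F^2=Q\ge1$. We may assume that a parameter exists, so that $\kappa\ge1/m$. Let $G=G_\Omega=A^\top S_\Omega A$. Call $\Omega$ \emph{good} for $\theta$ if
\[
\|G_\Omega-I\|\le\eta\qquad\text{and}\qquad\max_jS_{jj}\le4\ell,
\]
and \emph{bad} otherwise. On a good pattern the gate is open, $\|G^{-1}A^\top Sh\|\le\sqrt2\|h\|_\Omega$ for all $h$, and
\begin{equation}\label{eq:g}
f/F=\eta_0^{-1}\sqrt{1-\gamma}\;g_\theta(x,\Omega),\qquad g_\theta(x,\Omega):=w^\top G^{-1}A^\top S\xb\in[-1,1].
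\end{equation}

\begin{lemma}\label{lem:bad}
(i) For a fixed parameter, a pattern is bad with probability at most $e^{-2\ell}$. (ii) With probability at least $1-2e^{-2\ell}$ over $2n$ patterns, every parameter has at most $CQ\ell^3/\gamma^2$ bad patterns among them.
\end{lemma}
\begin{proof}
Since $m\le D$, we have $\bbP(S_{jj}\ge k)\le1/k!$, and so $\bbP(\max_jS_{jj}>4\ell)\le De^{-4\ell}\le e^{-3\ell}$. By (T2), $\bbP(\|G-I\|>\eta)\le2de^{-\eta^2/(3\kappa)}\le e^{-3\ell}$. This proves (i). It also shows that all $2n$ patterns meet the condition on $S_{jj}$ with probability at least $1-e^{-2\ell}$.

Let $N=\lceil C_1Q\ell^3/\gamma^2\rceil$, where $C_1$ is a large constant. We may assume $N\le2n$. Fix $I\subseteq[2n]$ of size $N$, write $\Omega_i=(j_{i1},\ldots,j_{im})$, and put
\[
Z=\sup_{A,\ \|v_i\|=1}\Bigl|\sum_{i\in I}\sum_{k\le m}\langle a_{j_{ik}},v_i\rangle^2-N\Bigr|.
\]
Let $\mathcal X$ be the set of arrays $X_{ji}=\langle a_j,v_i\rangle$, together with the zero array. All entries are at most $\sqrt\kappa$ in absolute value. The Gram matrix of the $D+N$ vectors $a_j/\sqrt\kappa$ and $v_i$ has diagonal at most $1$ and trace $Q/\kappa+N$. Lemma~\ref{lem:psd}, applied to sums and differences of two coordinate vectors, gives
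\[
\log\cN(\mathcal X,\epsilon)\le C(Q+\kappa N)\ell/\epsilon^2 .
\]
By symmetrization, $\E Z\le2\E\sup_{\mathcal X}|\sum_{i,k}\sigma_{ik}X_{j_{ik},i}^2|$. Given the patterns, this process is sub-Gaussian for the metric $C\sqrt{N+Z}\,\|X-X'\|_\infty$. Replacing $\mathcal X$ by a $1/(Nm)$-net changes the supremum by at most $2$. So (T1) and Jensen's inequality give
\[
\E Z\le C\sqrt{(Q+\kappa N)\ell^3}\,\sqrt{N+\E Z}+C .
\]
Here $(Q+\kappa N)\ell^3\le(1/C_1+1/K)\gamma^2N$ and $\gamma N\ge C_1$. Hence $\E Z\le\eta N/4$ for large $C_1$ and $K$. Now apply (T3) with $b=\kappa$, $v=\kappa N$ and $u=3N\ell$. It gives $Z\le\eta N$ with probability $1-e^{-3N\ell}$. There are at most $e^{N\ell}$ sets $I$, so this holds for all of them with probability at least $1-e^{-2\ell}$.

If some $A$ had $2N$ patterns with $\|G-I\|>\eta$, then $N$ of them would have an eigenvalue above $1+\eta$, or $N$ of them would have one below $1-\eta$. The corresponding eigenvectors would give $Z>\eta N$.
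\end{proof}

The next lemma is a form of (T4) that charges for inserted indices as well as deleted ones.

\begin{lemma}\label{lem:transport}
Let $\cA,\cB$ be sets of patterns with $\bbP(\cA)\bbP(\cB)\ge e^{-T}$. There are $\Omega\in\cB$ and $\tilde\Omega\in\cA$ such that, for every $h\in\R^D$, some $\Omega'\in\cA$ satisfies
\[
\|(S_{\Omega'}-S_\Omega)h\|_1\le\sqrt{8T}\,(\|h\|_\Omega+\|h\|_{\tilde\Omega}).
\]
\end{lemma}
\begin{proof}
Draw independent patterns $\Omega^0,\Omega^1$ and a uniform $\xi\in\{0,1\}^m$. Let $\Omega(\xi)$ take its $k$th entry from $\Omega^{\xi_k}$. Then $\Omega(\xi)$ and $\Omega(\one-\xi)$ are independent uniform patterns. So we can fix $\Omega^0,\Omega^1$ such that
\[
X=\{\xi:\Omega(\xi)\in\cB,\ \Omega(\one-\xi)\in\cA\}
\]
has measure at least $e^{-T}$. The set $Y=\one-X$ has the same measure, and $\Omega(\xi')\in\cA$ for $\xi'\in Y$. By (T4), some $\xi\in X$ has $d_T(\xi,Y)\le\sqrt{8T}$. Let $\Omega=\Omega(\xi)=(j_k)$ and $\tilde\Omega=\Omega(\one-\xi)=(\tilde j_k)$, and use the weights $\alpha_k=|h_{j_k}|+|h_{\tilde j_k}|$.
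\end{proof}

\begin{defn}
For a parameter $\theta$, let $\one_{\rm g}$ be the indicator that $\Omega$ is good for $\theta$. The summary of $\theta$ is the triple
\[
P=A\,\E[G^{-1}\one_{\rm g}]A^\top,\qquad
H=\begin{pmatrix}w^\top\\ A\end{pmatrix}\E[G^{-1}A^\top S\one_{\rm g}],\qquad
\zeta=A\,\E[G^{-1}\one_{\rm g}]w .
\]
Two parameters $\theta_1,\theta_2$ are $\epsilon$-close at $x$ if $P_1,P_2$ satisfy \eqref{eq:psd} in both orders, $\|(H_1-H_2)\xb\|_\infty\le\epsilon$, and $\|\zeta_1-\zeta_2\|_\infty\le\epsilon$.
\end{defn}

\begin{lemma}\label{lem:part}
Given $x_1,\ldots,x_{2n}$ and $0<\epsilon\le1$, the parameters can be partitioned into at most $\exp(CQ\ell/\epsilon^2)$ classes so that any two members of a class are $\epsilon$-close at every $x_i$.
\end{lemma}
\begin{proof}
We have $0\preceq P\preceq2AA^\top$, so Lemma~\ref{lem:psd} applies with $T=2Q$. Next, $\|\E[G^{-1}A^\top S\one_{\rm g}]h\|\le\sqrt2\,\E\|h\|_\Omega\le\sqrt{2p}\,\|h\|$, which gives $\|H\|_F\le2\sqrt{pQ}$. The $2n(D+1)$ functionals $H\mapsto(H\xb_i)_j$ have norm at most $p^{-1/2}$, so (T5) applies after rescaling. It also applies to $\zeta$, since $\|\zeta\|\le2\sqrt Q$. Take the common refinement of the three partitions.
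\end{proof}

We now show that the summary controls the predictions on individual patterns.

\begin{lemma}\label{lem:rigid}
Let $e^{-2\ell}\le\epsilon\le1$, and let $\theta_1,\theta_2$ be $\epsilon$-close at a fixed $x$. Let $\cG$ be the set of patterns that are good for both. For every integer $t\ge1$,
\[
\bbP\Bigl(\Omega\in\cG,\ |g_{\theta_1}(x,\Omega)-g_{\theta_2}(x,\Omega)|>C\epsilon\ell\sqrt t\Bigr)\le e^{-2t\ell}.
\]
\end{lemma}
\begin{proof}
Since $|g_\theta|\le1$ on good patterns, we may assume $2t\epsilon^2\le1$.

\textbf{Step 1: an identity.} Write $\bu=(u_0,u)$ and $\bv=(v_0,v)$ for elements of $\R\times\R^D$. Identify $h\in\R^D$ with $(0,h)$, and let $e_0=(1,0)$. For a parameter and a good pattern, define
\begin{align*}
\alpha_\Omega(\bu)&=G^{-1}(u_0w+A^\top u),&\lambda_\Omega(\bu)&=A\alpha_\Omega(\bu),\\
\beta_\Omega(\bv)&=G^{-1}A^\top(v+v_0S\xb),&\rho_\Omega(\bv)&=A\beta_\Omega(\bv)-v_0\xb,\\
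\Psi_\Omega(\bu,\bv)&=(u_0w+A^\top u)^\top\beta_\Omega(\bv),&\Phi_\Omega(\bu,\bv)&=\Psi_\Omega(\bu,\bv)-v_0u^\top\xb .
\end{align*}
The form $\Phi_\Omega$ is bilinear, and $\Phi_\Omega(e_0,e_0)=g_\theta(x,\Omega)$. For $h\in\R^D$ we have $\Phi_\Omega(\bu,h)=\lambda_\Omega(\bu)^\top h$ and $\Phi_\Omega(h,\bv)=h^\top\rho_\Omega(\bv)$.

Let $\Omega'$ be another good pattern, and put $E=S_{\Omega'}-S_\Omega$. Both $A^\top S_\Omega\rho_\Omega(\bv)$ and $A^\top S_{\Omega'}\rho_{\Omega'}(\bv)$ equal $A^\top v$. Hence
\[
G_{\Omega'}(\beta_\Omega-\beta_{\Omega'})=A^\top S_{\Omega'}(\rho_\Omega-\rho_{\Omega'})=A^\top E\rho_\Omega .
\]
It follows that $\Phi_\Omega-\Phi_{\Omega'}=\lambda_{\Omega'}^\top E\rho_\Omega$. Exchanging the patterns shows that this also equals $\lambda_\Omega^\top E\rho_{\Omega'}$. In other words,
\begin{equation}\label{eq:res}
\Phi_\Omega(\bu,\bv)=\Phi_{\Omega'}(\bu,\bv+E\rho_\Omega(\bv))=\Phi_{\Omega'}(\bu+E\lambda_\Omega(\bu),\bv).
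\end{equation}
Use superscripts for the two parameters, and let $\Delta_\Omega=\Phi^1_\Omega-\Phi^2_\Omega=\Psi^1_\Omega-\Psi^2_\Omega$. For $\Omega,\Omega'\in\cG$, put $\tilde u=E\lambda^2_\Omega(\bu)$ and $\tilde v=E\rho^1_\Omega(\bv)$. The first equality in \eqref{eq:res} for $a=1$, and the second for $a=2$, give
\[
\Phi^a_{\Omega'}(\bu+\tilde u,\bv+\tilde v)=\Phi^a_\Omega(\bu,\bv)+\lambda^2_\Omega(\bu)^\top E\rho^1_\Omega(\bv).
\]
The last term does not depend on $a$. Therefore
\begin{equation}\label{eq:key}
\Delta_\Omega(\bu,\bv)=\Delta_{\Omega'}(\bu+\tilde u,\bv+\tilde v).
\end{equation}

\textbf{Step 2: norms and test vectors.} Let $r=10^6\sqrt\ell$, so that $r^2\kappa\le1$ for large $K$. For $a=1,2$, define the norm
\[
\nu_a(\bv)=\max\Bigl\{|v_0|,\ \|A_a^\top v\|,\ \frac{\|v\|}r,\ \frac{\|v\|_1}{r\sqrt t}\Bigr\}.
\]
For $\Omega\in\cG$, let $Z_\Omega=\sup\{|\Delta_\Omega(\bu,\bv)|:\nu_2(\bu)\le1,\ \nu_1(\bv)\le1\}$. Let
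\[
\cT=\{e_0\}\cup\{rz/\sqrt t:\ z\in\mathbb Z^D,\ \|z\|_1\le t\}.
\]
This set has at most $(2D+1)^t\le e^{t\ell}$ nonzero elements. We claim that
\begin{equation}\label{eq:maurey}
|\Delta_\Omega(\bu,\bv)|\le M\,\frac{\nu_2(\bu)^2+\nu_1(\bv)^2}2\ \text{ on }\cT\times\cT\quad\Longrightarrow\quad Z_\Omega\le12M .
\end{equation}
Indeed, let $\nu_a(\bv)\le1$. Draw $t$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|/(r\sqrt t)$ and to $0$ with the remaining probability. Let $\hat v\in\cT$ be $r/\sqrt t$ times their sum. Then
\[
\E\hat v=v,\qquad\E\|\hat v\|^2\le2r^2,\qquad\E\|A_a^\top\hat v\|^2\le1+r^2\kappa\le2,\qquad\|\hat v\|_1\le r\sqrt t .
\]
So $\bv=v_0e_0+\E\hat v$ with $\E\nu_a(\hat v)^2\le5$. Expanding both arguments independently in this way gives $Z_\Omega\le(1+3+3+5)M$.

\textbf{Step 3: fluctuations.} Let $\omega\ge0$ be the least number with $\bbP(\Omega\in\cG,\ Z_\Omega>\omega)\le1/8$. By Lemma~\ref{lem:bad}(i), the set $\cA_0=\{\Omega\in\cG:Z_\Omega\le\omega\}$ has probability at least $3/4$. Fix $\bu,\bv$ with $\nu_2(\bu)=\nu_1(\bv)=1$, and let $M_0$ be a median of $\Delta_\Omega(\bu,\bv)$ conditionally on $\cA_0$. We claim that
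\begin{equation}\label{eq:fluct}
\bbP\bigl(\Omega\in\cG,\ |\Delta_\Omega(\bu,\bv)-M_0|>\omega/400\bigr)\le6e^{-5t\ell}.
\end{equation}
Let $\cA=\{\Omega\in\cA_0:\Delta_\Omega(\bu,\bv)\le M_0\}$ and $\cB=\{\Omega\in\cG:\Delta_\Omega(\bu,\bv)>M_0+\omega/400\}$. Suppose that $\bbP(\cB)>3e^{-5t\ell}$. Since $\bbP(\cA)\ge3/8$, Lemma~\ref{lem:transport} applies with $T=5t\ell$. Take $\Omega\in\cB$ from that lemma, and put $h=|\lambda^2_\Omega(\bu)|+|\rho^1_\Omega(\bv)|$, with absolute values taken entrywise. Both $\alpha^2_\Omega(\bu)$ and $\beta^1_\Omega(\bv)$ have norm at most $4$. So $\|h\|_{\Omega''}\le11$ for every $\Omega''\in\cG$. The lemma provides $\Omega'\in\cA$ with
\[
\|Eh\|_1\le22\sqrt{40t\ell}\le140\sqrt{t\ell}.
\]
Because $\Omega$ and $\Omega'$ are good for both parameters, we also have
\begin{gather*}
\|Eh\|^2\le4\ell(\|h\|_\Omega^2+\|h\|_{\Omega'}^2)\le968\,\ell,\qquad
\|A_2^\top\tilde u\|=\|(G^2_{\Omega'}-G^2_\Omega)\alpha^2_\Omega(\bu)\|\le8\eta,\\
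\|A_1^\top\tilde v\|\le\|(G^1_{\Omega'}-G^1_\Omega)\beta^1_\Omega(\bv)\|+\|A_1^\top E\xb\|\le8\eta+3\eta_0 .
\end{gather*}
The entries of $\tilde u$ and $\tilde v$ are dominated in absolute value by those of $Eh$. Hence $\nu_2(\tilde u),\nu_1(\tilde v)\le11\eta_0$. Now \eqref{eq:key} gives
\[
|\Delta_\Omega(\bu,\bv)-\Delta_{\Omega'}(\bu,\bv)|\le(22\eta_0+121\eta_0^2)Z_{\Omega'}\le\omega/400,
\]
which contradicts $\Omega\in\cB$ and $\Omega'\in\cA$. The lower tail is treated in the same way, and \eqref{eq:fluct} follows.

We next replace the median by a mean. Let $\bar\Delta=\E[\Psi^1_\Omega\one^1_{\rm g}-\Psi^2_\Omega\one^2_{\rm g}]$. For $a=1,2$ we have $\|A_a^\top u\|\le\sqrt\kappa\|u\|_1\le\sqrt t$, and likewise for $v$. So, evaluated at $(\bu,\bv)$, the variable inside this expectation is bounded by $16\sqrt t$, as is $M_0$. By \eqref{eq:fluct} and Lemma~\ref{lem:bad}(i), it is within $\omega/400$ of $M_0$ outside an event of probability $3e^{-2\ell}\le3\epsilon$. Thus $|M_0-\bar\Delta(\bu,\bv)|\le\omega/400+C\epsilon\sqrt t$. By homogeneity and a union bound, for all $\Omega\in\cG$ outside a set of probability $6e^{-3t\ell}\le e^{-2t\ell}$,
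\begin{equation}\label{eq:conc}
|\Delta_\Omega(\bu,\bv)-\bar\Delta(\bu,\bv)|\le\bigl(\omega/200+C\epsilon\sqrt t\bigr)\nu_2(\bu)\nu_1(\bv)\quad\text{on }\cT\times\cT .
\end{equation}

\textbf{Step 4: the mean.} For $\bu\in\cT$ and $v\in\cT\setminus\{e_0\}$, closeness gives
\[
|\bar\Delta(\bu,e_0)|=|\bu^\top(H_1-H_2)\xb|\le\epsilon r\sqrt t\,\nu_2(\bu),\qquad
|\bar\Delta(e_0,v)|=|(\zeta_1-\zeta_2)^\top v|\le\epsilon r\sqrt t\,\nu_1(v).
\]
For $u,v\in\cT\setminus\{e_0\}$ we have $\bar\Delta(u,v)=u^\top(P_1-P_2)v$. The vectors $u\pm v$ are multiples of integer vectors of $\ell_1$ norm at most $2t$. So \eqref{eq:psd} and polarization give
\[
|\bar\Delta(u,v)|\le\epsilon\sqrt t\,\bigl[u^\top(I+P_1)u+v^\top(I+P_1)v\bigr].
\]
Here $v^\top(I+P_1)v\le(r^2+2)\nu_1(v)^2$. By \eqref{eq:psd} in the other order, $u^\top(I+P_1)u\le2u^\top(I+P_2)u\le2(r^2+2)\nu_2(u)^2$. In all cases,
\begin{equation}\label{eq:mean}
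|\bar\Delta(\bu,\bv)|\le C\epsilon\ell\sqrt t\,\bigl(\nu_2(\bu)^2+\nu_1(\bv)^2\bigr)\quad\text{on }\cT\times\cT .
\end{equation}

\textbf{Step 5: conclusion.} By \eqref{eq:maurey}, \eqref{eq:conc} and \eqref{eq:mean}, we have $Z_\Omega\le12\omega/200+C\epsilon\ell\sqrt t$ on $\cG$, outside a set of probability $e^{-2t\ell}\le1/8$. By the minimality of $\omega$, the same bound holds for $\omega$. Hence $\omega\le C\epsilon\ell\sqrt t$. Finally, take $\bu=\bv=e_0$ in \eqref{eq:conc} and \eqref{eq:mean}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We verify the hypothesis of Lemma~\ref{lem:risk} with $\Gamma=C\sqrt Q\,\ell^{5/2}/\gamma$. Condition on $x_1,\ldots,x_{2n}$. The patterns remain independent and uniform. Let $\bff(\theta)\in[-1,1]^{2n}$ be the vector of values of $f/F$. Let $s_*$ be the least integer with $2^{-s_*}\le(2nm)^{-1/2}$. Then $s_*\le\ell$ and $2^{-s_*}\ge e^{-2\ell}$.

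Apply Lemma~\ref{lem:part} with $\epsilon=2^{-s}$ for $s=0,\ldots,s_*$, and take successive common refinements. This gives nested partitions $\Pi_s$ with $\log|\Pi_s|\le CQ\ell4^s$, which do not depend on the patterns. Choose a representative in each class, and let $\theta_s$ represent the class of $\theta$ in $\Pi_s$. Put $\theta_{s_*+1}=\theta$. For $s\le s_*$, the parameters $\theta_s$ and $\theta_{s+1}$ are $2^{-s}$-close at every $x_i$. We call $\psi_s=\bff(\theta_{s+1})-\bff(\theta_s)$ a link. A coordinate $i$ is \emph{regular} for the link if $\Omega_i$ is good for both of its ends. On the event of Lemma~\ref{lem:bad}(ii), the other coordinates contribute at most $CQ\ell^3/\gamma^2$ to $\|\psi_s\|^2$.

Fix a link with $s<s_*$. For regular $i$, let $t_i$ be the least integer $t\ge0$ with $|\psi_{s,i}|\le C_2\,2^{-s}\ell\sqrt{t+1}$. For other $i$, let $t_i=0$. The $t_i$ are independent. For a suitable constant $C_2$, Lemma~\ref{lem:rigid} and \eqref{eq:g} give $\bbP(t_i\ge t)\le e^{-2t\ell}$. Therefore
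\[
\E\exp\Bigl(\ell\sum_it_i\Bigr)\le(1+2e^{-\ell})^{2n}\le e .
\]
There are at most $|\Pi_{s+1}|$ links at level $s$. By Markov's inequality and a union bound, with probability at least $1-e^{-2\ell}$, every link at every level $s<s_*$ has $\sum_it_i\le CQ4^s$. Let $\psi_s'$ equal $\psi_s$ on the regular coordinates with $t_i=0$, and vanish elsewhere. Then
\[
\|\psi_s'\|_\infty\le C2^{-s}\ell,\qquad
\|\psi_s-\psi_s'\|^2\le C4^{-s}\ell^2\sum_it_i+CQ\ell^3/\gamma^2\le CQ\ell^3/\gamma^2 .
\]

For $s=s_*$, use Lemma~\ref{lem:rigid} with $t=m$. The exceptional set is empty, because each pattern has probability $D^{-m}>e^{-2m\ell}$. So for every $\theta$, each regular coordinate of $\psi_{s_*}$ is at most $C\ell/\sqrt{2n}$ in absolute value. Thus $\|\psi_{s_*}\|^2\le CQ\ell^3/\gamma^2$.

Let $V$ be the set of vectors $\bff(\theta_0)+\sum_{s<s_*}\psi'_s$, clipped entrywise to $[-1,1]$. Each $\bff(\theta)$ is within Euclidean distance $(s_*+1)C\sqrt{Q\ell^3}/\gamma\le\Gamma$ of $V$. Since the partitions are nested, $\theta_s$ determines $\theta_0,\ldots,\theta_{s-1}$. Hence $\cN(V,C2^{-s}\ell)\le|\Pi_s|$ for $s\le s_*$, and $|V|\le|\Pi_{s_*}|$. It follows that
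\[
\int_0^1\sqrt{\log\cN(V,\epsilon)}\,d\epsilon\le C\sum_{s=0}^{s_*}2^{-s}\ell\sqrt{Q\ell4^s}\le\Gamma .
\]
The total failure probability is at most $3e^{-2\ell}\le\delta/4$. Lemma~\ref{lem:risk} now gives \eqref{eq:main}, since $\Gamma^2$ dominates both $\log\log(8n)$ and $\log(2/\delta)$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
If $n<Dd$, apply Lemma~\ref{lem:risk} with $V=\{0\}$ and $\Gamma=\sqrt{2n}$. So let $n\ge Dd$. We use Warren's theorem in the form given by \citet{GJ}: $M\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables take at most $(8e\Delta M/k)^k$ sign vectors in $\{-1,0,1\}^M$.

The variables are the $k=d(D+1)$ entries of $(w,U)$. Fix $\epsilon\le1$. For each of the $2n$ examples, take the $d$ non-leading coefficients of the characteristic polynomial of $U^\top SU-(1-\gamma)pI$. Their signs determine the gate. Take also the polynomials
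\[
w^\top\operatorname{adj}(U^\top SU)\,U^\top Sx-aF\det(U^\top SU),\qquad a\in\epsilon\mathbb Z\cap[-1,1].
\]
When the gate is open, their signs determine $f/F$ to within $\epsilon$. All degrees are at most $2d$, and $k\le M\le2n(d+3/\epsilon)$. Let $V$ be the set of all vectors of values of $f/F$. Since $d\le n/D$, we get
\[
\log\cN(V,\epsilon)\le2Dd\log\bigl(C(n/D)^2/\epsilon\bigr).
\]
So Lemma~\ref{lem:risk} applies with $\Gamma^2=CDd\log(2+n/D)$. That lemma uses only that the examples are i.i.d. In both cases $\log\log(8n)\le CDd\log(2+n/D)$, and the theorem follows. \qed

\section{Towards Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In both parts, $y$ is uniform on $\{-F,F\}$ and independent of $(x,\Omega)$. Write $f(i)$ for the prediction on the $i$th example, and let $\cR_n(\cF)=\E\sup_{f\in\cF}\frac1n\sum_i\sigma_if(i)$.

\begin{lemma}\label{lem:rad}
With these labels, $\E\sup_{f\in\cF_{\gamma,\mu}}(L(f)-\Lhat(f))\ge\frac F4\cR_n(\cF_{\gamma,\mu})$.
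\end{lemma}
\begin{proof}
The class contains $f/4$ whenever it contains $f$. Writing $y_i=F\sigma_i$, we have
\[
L(f/4)-\Lhat(f/4)=\frac F{2n}\sum_i\sigma_if(i)-\frac1{16}\Bigl(\frac1n\sum_if(i)^2-\E f^2\Bigr).
\]
By symmetrization and contraction, the expected supremum of the last bracket is at most $4F\cR_n(\cF_{\gamma,\mu})$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}(a).}
Put $\ell_0=\log(8nD)$, $\epsilon=10^{-3}$ and $F_0=R_1B_X\sqrt D=F/\sqrt2$. Split $[D]$ into $I$ and $J$, where $|I|\in(D/4,D/2]$ is a power of two. Let $W\in\{\pm1\}^{I\times(d-1)}$ consist of $d-1$ columns of a Hadamard matrix. To generate $x$, draw $l$ uniformly from $[d-1]$, and let $x$ equal $B_XWe_l$ on $I$ and $0$ on $J$. For $\Theta\in\R^{J\times(d-1)}$, put
\[
M_\Theta=\begin{pmatrix}0&W\\ \one&\Theta\end{pmatrix},\qquad
[\Theta]=\max\Bigl\{\|\Theta\|/\sqrt D,\ \max_{j,l}|\Theta_{jl}|\Bigr\},
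\]
with the columns of $M_\Theta$ numbered from $0$.

Suppose that $[\Theta]\le2\epsilon$. Then $M=M_\Theta$ has singular values in $[0.49\sqrt D,\,1.01\sqrt D]$, and its rows have squared norm at most $d$. Let
\[
U=M(M^\top M)^{-1/2},\qquad w=-\tfrac13R_1\sqrt D\,(M^\top M)^{-1/2}e_0 .
\]
Then $\mu(U)\le5$ and $\|w\|\le R_1$, so $f_\Theta:=f_{w,U}\in\cF_{\gamma,5}$. When the gate is open, $f_\Theta=-F_0b_0/3$, where $b=(b_0,\ldots,b_{d-1})$ is the vector of least squares coefficients of $x_\Omega/B_X$ on $M_\Omega$. For $[\Theta]>2\epsilon$, put $f_\Theta=0$.

Let $\pi=\bbP(j\in\Omega)=1-(1-1/D)^m$, so that $\pi\le\min\{p,3/4\}$. Let $\chi_i\in\R^J$ have entries $\one\{j\in\Omega_i\}-\pi$, and put $\phi_i=\chi_ie_{l_i}^\top$. We choose
\[
\hat\Theta=\rho\sum_{i\le n}\sigma_i\phi_i,\qquad\rho=\frac{c_1}{\ell_0}\min\{1,\sqrt{Q/n}\},
\]
where $c_1$ is a small constant. We have $\|\phi_i\|\le2\sqrt m$ and $\E\phi_i^\top\phi_i\preceq\frac m{d-1}I$. The entries of $\chi_i$ have variance $\pi(1-\pi)$ and a common covariance in $[-\pi^2,0]$, so $\E\phi_i\phi_i^\top\preceq pI$. Each entry of $\phi_i$ is bounded by $1$ and has second moment at most $p/(d-1)$.

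Fix $i$, and let $\Theta'=\hat\Theta-\rho\sigma_i\phi_i$. This matrix is independent of $\sigma_i$ and of the $i$th example. By (T2), applied to the matrix and to each entry,
\[
[\Theta']\le C\rho\ell_0(1+\sqrt{n/Q})\le\epsilon
\]
with probability at least $1-e^{-3\ell_0}$. Also $[\rho\phi_i]\le\epsilon$ always. Given such a $\Theta'$, let $M=M_{\Theta'}$. Since $m\ge Kd\ell_0$, (T2) gives $\|M^\top S_{\Omega_i}M-pM^\top M\|\le\epsilon m$ with probability at least $1-e^{-3\ell_0}$. Assume that both events occur. Neither depends on $\sigma_i$.

Let $M^\pm=M_{\Theta'\pm\rho\phi_i}$. For a unit vector $v$ we have $\|Mv\|_{\Omega_i}^2\ge0.99\,p\|Mv\|^2\ge0.23\,m$. Both $\|(M^\pm-M)v\|_{\Omega_i}$ and $\sqrt p\,\|(M^\pm-M)v\|$ are at most $\epsilon\sqrt m$. So $\|M^\pm v\|_{\Omega_i}\ge0.9\sqrt p\,\|M^\pm v\|$, and the gate is open on $\Omega_i$ for both signs.

Let $l=l_i$, and let $b$ be the coefficient vector of the $i$th example with respect to $M$. Since $\|Me_l-x_i/B_X\|_{\Omega_i}\le\epsilon\sqrt m$, we have $\|b-e_l\|\le3\epsilon$, and so $b_l\ge1/2$. On the observed rows, $M^\pm$ is obtained from $M$ by adding $\pm\rho(1-\pi)$ times column $0$ to column $l$. This replaces $b_0$ by exactly $b_0\mp\rho(1-\pi)b_l$. Hence
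\[
\E_{\sigma_i}\,\sigma_if_{\hat\Theta}(i)=\tfrac13F_0\rho(1-\pi)b_l\ge F_0\rho/24 .
\]
The failure events cost at most $4e^{-3\ell_0}F$. This is below $F_0\rho/48$, because $\rho\ge c_1/(\ell_0\sqrt n)$ and $D\ge K$. Averaging over $i$ gives $\cR_n(\cF_{\gamma,5})\ge F_0\rho/48$, and Lemma~\ref{lem:rad} finishes the proof. \qed

\medskip
Part (b) uses two more published results. The total variation distance between $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ is at most $q$ \citep{BH}. If $v_1,\ldots,v_M\in\R^n$ satisfy $\|v_a\|_\infty\le\beta$ and $\|v_a-v_{a'}\|\ge\alpha$ for $a\ne a'$, then \citep{T93}
\begin{equation}\label{eq:sud}
\E\max_a\sum_i\sigma_iv_{a,i}\ge c\min\{\alpha\sqrt{\log M},\ \alpha^2/\beta\}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}(b).}
Let $\tau=1-\gamma\le1/2$. For $T\subseteq[D]$, let $N(T)$ be the number of entries of $\Omega$ that lie in $T$.

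\textbf{Step 1: blocks.} For $k\ge2$, let $a_k=\lceil2k/p\rceil-1$, so that $pa_k\in[2k-1,2k)$. Let $\pi_k$ be the probability that a Poisson variable of mean $pa_k$ equals $k$. By Stirling's formula, $\pi_k$ is within constant factors of $(2/e)^k/\sqrt k$. Since $k/(pa_k)\le2/3$, the same variable is at most $k$ with probability at most $3\pi_k$. Fix the least $k\ge2$ with $\pi_k\le1/(6d)$. Then $\pi_k\ge c/d$ and $k\le C\log d$.

Choose disjoint subsets $I,J,Y_1,\ldots,Y_{d-1},Z_0,\ldots,Z_{d-1}$ of $[D]$ with
\[
|I|=\lceil D/4\rceil,\qquad|J|=2\lceil D/8\rceil,\qquad|Y_l|=a_k,\qquad|Z_l|=\lceil1/p\rceil .
\]
This is possible because the $Y_l$ and $Z_l$ together occupy a fraction at most $Cd\log d/m\le C/K$ of $[D]$. For $l\in[d-1]$, let $\cE_l$ be the event that
\begin{gather}
N(Y_l)=k,\qquad N(Z_l)=N(Z_0)=0,\qquad N(Y_{l'})>k\ \text{ for all }l'\ne l,\label{eq:ctx}\\
N(I)\ge p|I|/2,\qquad\bigl|N(J)-p|J|\bigr|\le C_3\sqrt m .\label{eq:typ}
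\end{gather}
These events are disjoint and equally likely. If the counts in \eqref{eq:ctx} were independent Poisson variables with the same means, then \eqref{eq:ctx} would have probability at least $\pi_ke^{-4}(1-3d\pi_k)\ge c/d$. The true joint law of all the counts $N(Y_l),N(Z_l)$ is within total variation distance $C/K$ of the Poisson one. Indeed, their total is binomial, and the two laws agree given the total. By Chebyshev's inequality, \eqref{eq:typ} fails with probability at most $16/m+1/C_3^2$. Choosing first $C_3$ and then $K$ large, we get $\bbP(\bigcup_l\cE_l)\ge c$. Hence $\bbP(\cE_l)\ge c/d$ for each $l$.

\textbf{Step 2: regressors.} Let $x=B_X\one_I$ always. Group $J$ into pairs. Let $\mathbf T=(T_1,\ldots,T_{d-1})$, where each $T_l\subset J$ contains exactly one element of each pair. Put $\vartheta=\lfloor p|J|/2\rfloor+1/2$, and for small $\zeta>0$ define
\[
u_0=\one_I+\beta_0\one_{Z_0},\qquad u_l=\one_{Y_l}+\beta\one_{Z_l}+\zeta\one_{T_l}\quad(l\ge1).
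\]
Here $\beta_0,\beta\ge0$ are determined by $\tau\|u_0\|^2=|I|/2$ and $\tau p\|u_l\|^2=k+\zeta^2\vartheta$. They exist for small $\zeta$, because $\tau\le1/2$ and $\tau pa_k<k$. Let $U$ consist of $u_0/\|u_0\|$ followed by an orthonormal basis of the span of $u_1,\ldots,u_{d-1}$. Let $w=(R_1,0,\ldots,0)^\top$ and $f_{\mathbf T}=f_{w,U}$.

Every vector in the column space of $U$ is constant on each of $I$, $Y_l$ and $Z_l$, and these blocks have at least $1/p$ elements. So $\|U^\top e_j\|^2\le p$ for $j$ in these blocks. For $j\in J$, this quantity tends to $0$ with $\zeta$, and the remaining rows of $U$ vanish. Hence $\mu(U)\le m/d$ for small $\zeta$.

The gate is open exactly when the form $\|v\|_\Omega^2-\tau p\|v\|^2$ is positive semidefinite on the column space. In the basis $(u_l)$, the matrix of this form splits into an entry for $u_0$ and a block for the other vectors. On $\cE_l$ the entry for $u_0$ is $N(I)-p|I|/2\ge0$. The other block has off-diagonal entries $O(\zeta^2)$ and diagonal entries
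\[
N(Y_{l'})-k+\beta^2N(Z_{l'})+\zeta^2(N(T_{l'})-\vartheta).
\]
On $\cE_l$ these are at least $1-O(\zeta^2)$ for $l'\ne l$. The Schur complement at position $l$ is therefore $\zeta^2(N(T_l)-\vartheta)+O(\zeta^4)$. There are finitely many patterns and tuples $\mathbf T$, and $|N(T_l)-\vartheta|\ge1/2$. So we can fix $\zeta$ such that, on $\cE_l$, the gate is open exactly when $N(T_l)>\vartheta$. Since $N(Z_0)=0$ on $\cE_l$, the observed part of $x$ equals that of $B_Xu_0$. We conclude that
\begin{equation}\label{eq:thr}
f_{\mathbf T}=F_1\one\{N(T_l)>\vartheta\}\quad\text{on }\cE_l,\qquad F_1=R_1B_X\|u_0\|\ge F/3 .
\end{equation}

\textbf{Step 3: separation.} Let $T,T'$ be two possible values of $T_l$ with $|T\triangle T'|\ge|J|/8$. Condition on $\cE_l$ and on $N(J)$, which is then at least $m/5$. The entries of $\Omega$ that fall in $J$ are independent and uniform on $J$. The variable $N(T)+N(T')-N(J)$ is centered and has variance at most $m$. So, with probability at least $1/2$,
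\[
|N(T)+N(T')-2\vartheta|\le(C_3+3)\sqrt m\qquad\text{and}\qquad N(T\triangle T')\ge m/100 .
\]
Given $N(T\cap T')$ and $N(T\triangle T')$, the difference $N(T)-N(T')$ is a sum of $N(T\triangle T')$ uniform signs. Since $m\ge K$, the central limit theorem shows that it exceeds $(C_3+3)\sqrt m$ with probability at least $c$. In that case $N(T)>\vartheta>N(T')$.

A tuple $\mathbf T$ is a binary word of length $(d-1)|J|/2$. By the Gilbert--Varshamov bound, there are at least $e^{cDd}$ words that pairwise differ in at least a quarter of the positions. Any two of them have $|T_l\triangle T_l'|\ge|J|/8$ for at least $(d-1)/8$ values of $l$. By \eqref{eq:thr} and Step 1, the two regressors differ by $F_1$ with probability at least some constant $c_2>0$.

Keep $M=\max\{2,\lfloor e^{c\min\{Dd,n\}}\rfloor\}$ of these words, with $c$ small. Suppose that $n$ exceeds a suitable constant. By Chernoff's bound, with probability at least $1/2$, every pair of the regressors differs by $F_1$ on at least $c_2n/2$ examples. Then \eqref{eq:sud}, with $\alpha=F_1\sqrt{c_2n/2}$ and $\beta=F$, gives
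\[
\cR_n(\cF_{\gamma,m/d})\ge cF\min\{1,\sqrt{Dd/n}\}.
\]
For bounded $n$ the same inequality holds, because two of the regressors differ by $F_1$ on the first example with probability at least $c_2$. Lemma~\ref{lem:rad} finishes the proof. \qed

\begin{thebibliography}{}

\bibitem[Agarwal et~al.(2019)]{ASSS}
Agarwal, A., Shah, D., Shen, D., and Song, D. (2019). On robustness of principal component regression. In {\em NeurIPS}. arXiv:1902.10920.

\bibitem[Alon and Klartag(2017)]{AK}
Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. In {\em FOCS}. arXiv:1610.00239.

\bibitem[Ayme et~al.(2024)]{ABDS}
Ayme, A., Boyer, C., Dieuleveut, A., and Scornet, E. (2024). Random features models: a way to study the success of naive imputation. arXiv:2402.03839.

\bibitem[Balzano et~al.(2010)]{BRN}
Balzano, L., Recht, B., and Nowak, R. (2010). High-dimensional matched subspace detection when data are missing. In {\em ISIT}, pages 1638--1642.

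\bibitem[Barbour and Hall(1984)]{BH}
Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. {\em Math. Proc. Cambridge Philos. Soc.}, {\bf 95}, 473--480.

\bibitem[Bartlett et~al.(2022)]{BIW}
Bartlett, P., Indyk, P., and Wagner, T. (2022). Generalization bounds for data-driven numerical linear algebra. In {\em COLT}. arXiv:2206.07886.

\bibitem[Du et~al.(2020)]{Du}
Du, S.~S., Hu, W., Kakade, S.~M., Lee, J.~D., and Lei, Q. (2020). Few-shot learning via learning the representation, provably. arXiv:2002.09434.

\bibitem[Ganti and Willett(2015)]{GW}
Ganti, R. and Willett, R.~M. (2015). Sparse linear regression with missing data. arXiv:1503.08348.

\bibitem[Goldberg and Jerrum(1995)]{GJ}
Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\em Machine Learning}, {\bf 18}, 131--148.

\bibitem[Hazan et~al.(2015)]{HLM}
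Hazan, E., Livni, R., and Mansour, Y. (2015). Classification with low rank and missing data. In {\em ICML}. arXiv:1501.03273.

\bibitem[Kou et~al.(2026)]{KWM}
Kou, Y., Wang, Y., and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.

\bibitem[Massart(2000)]{Mas}
Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. {\em Ann. Probab.}, {\bf 28}, 863--884.

\bibitem[Mendelson(2016)]{Men}
Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. {\em Stochastic Process. Appl.}, {\bf 126}, 3652--3680.

\bibitem[Pisier(1981)]{Pis}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Risebrow and Berrett(2026)]{RB}
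Risebrow, B.~M. and Berrett, T.~B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

\bibitem[Rudelson and Vershynin(2008)]{RV}
Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. {\em Comm. Pure Appl. Math.}, {\bf 61}, 1025--1045.

\bibitem[Srebro et~al.(2010)]{SST}
Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. In {\em NIPS}, pages 2199--2207.

\bibitem[Talagrand(1993)]{T93}
Talagrand, M. (1993). Regularity of infinitely divisible processes. {\em Ann. Probab.}, {\bf 21}, 362--432.

\bibitem[Talagrand(1995)]{T95}
Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\em Publ. Math. IH\'ES}, {\bf 81}, 73--205.

\bibitem[Tropp(2012)]{Tro}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, {\bf 12}, 389--434.

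\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}
\end{document}
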